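\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\bl}{\mathord{\bullet}}
\newcommand{\wh}{\mathord{\circ}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\st}{\mathord{\ast}}
\newcommand{\aw}{\mathrm{aw}}
\newcommand{\bip}{\textsc{bipass}}

\begin{document}
\title{Beyond atomic weight in the game of \bip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Larsson and Nowakowski proved that the atomic weight of a sum of \bip\ strips is its excess of white stones. In general, this leaves the outcome open for an even number of strips with excess $-1$, $0$ or $1$. We give an explicit polynomial-time rule for the outcome of every sum that has no \emph{thin} strip. Fewer than $L^2$ of the $2^{L-2}$ strips with $L$ stones are thin. The rule also decides equality and order between the values of such sums. For all sums, thin strips included, we find the term that follows the atomic weight: an explicit multiple of $\up^2$, with an error bound that does not depend on the number of strips. Finally, we reduce mis\`ere \bip\ to normal play.
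\end{abstract}

\section{Introduction}
Two children share a tray of chocolate bars, each shaped like a staircase. Left bites squares off the end of one row, Right bites squares off the end of one column, and every bar must remain a staircase. Whoever takes the last bite wins. If the bars are, in total, at least two squares wider than they are tall, then Left is known to win. But what happens when width and height are evenly matched?

This is the game of \bip, due to Larsson and Nowakowski \cite{LN}. They play it on strips of black and white stones. Left jumps a black stone to the right over one or more consecutive white stones, and Right jumps a white stone to the left over one or more consecutive black stones. White stones at the left end and black stones at the right end are discarded.

We use the Ferrers diagram description from \cite{LN}. A strip is a nonempty partition $\lambda=(\lambda_1,\lambda_2,\dots)$, where $\lambda_i$ counts the white stones to the right of the $i$th black stone. Rows are black stones and columns are white stones. Left shortens one row and Right shortens one column, possibly to length $0$, leaving a partition. The column lengths form the conjugate $\lambda'$, which is the negative of the game $\lambda$. Missing rows and columns have length $0$.

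\begin{example}
The strip $\bl\wh\bl\wh\wh$ is $(3,2)=\{(2,2),(3,1),(3)\mid(2,2),(3,1)\}$.
\end{example}

\subsection{Background and notation}
Our notation follows \cite{WW,S}. The outcomes are L, R, N and P, and `$\equiv$' is equality of values. Left wins $G$ playing second if $G\ge0$, and we write $G\rhd0$ if she wins playing first. Recall that $G\le H$ if and only if no $G^L\ge H$ and no $H^R\le G$. In particular, $G^L\not\ge G$ and $G\not\ge G^R$. The game $\up^2=\{0\mid\dn\st\}$ is positive, but it has atomic weight $0$, and all its multiples are less than $\up$.

The \emph{excess} of a strip is $\Delta(\lambda)=\lambda_1-\lambda_1'$, and the excess of a sum is the sum of the excesses. The main theorem of \cite{LN} is that $\aw(g)=\Delta(g)$ for every sum of strips $g$. By the two-ahead rule, this gives the winner when $|\Delta|\ge2$. For $\Delta=0$, it is shown in \cite{LN} that an odd number of strips is an N-position, and that an even number of strips satisfies $\dn<g<\up$. The even case is settled there only for special families, and we know of no later progress on it.

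Among related games, the impartial game in which both players shorten rows was solved by Gottlieb et al.\ \cite{RIT}. For \textsc{partizan serial nim}, Hashimoto \cite{H} proves that the atomic weights are integers and computes the outcome of a single position.

The paper is organized as follows.
\begin{itemize}
\item Section~\ref{sec:results} states the two main results;
\item Section~\ref{sec:second} finds the coefficient of $\up^2$ in an arbitrary sum;
\item Section~\ref{sec:corners} studies play in the first three rows and columns;
\item Section~\ref{sec:tokens} studies auxiliary games attached to the other rows and columns;
\item Section~\ref{sec:main} solves all sums without thin strips;
\item Section~\ref{sec:misere} treats mis\`ere play.
\end{itemize}

\section{Invariants beyond the $\Delta$-excess}\label{sec:results}
A strip is a \emph{hook} if $\lambda_2\le1$. The hooks are the strips $\bl\wh^a\bl^b\wh$, and the only result of \cite{LN} that our proofs need is their value:
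\begin{equation}\label{eq:hook}
\lambda\equiv\Delta(\lambda)\cdot(\up\st)+\st\qquad\text{for every hook }\lambda.
\end{equation}

\begin{definition}[Thin strips]
A non-hook $\lambda$ is \emph{row-thin} if $\lambda_3=1$, and \emph{column-thin} if $\lambda'_3=1$. In either case it is \emph{thin}.
\end{definition}

A row-thin strip with $L$ stones is determined by $\lambda_1$ and $\lambda_2$. Hence fewer than $L^2$ of the $2^{L-2}$ strips with $L$ stones are thin.

\begin{definition}[Counts]
Let $g$ be a sum of $n$ strips. It is \emph{balanced} if $\Delta=0$ and $n$ is even. The \emph{corner} of a strip consists of its cells $(i,j)$ with $i,j\le3$. We define:
\begin{itemize}
\item $k$, the number of non-hooks, and $D$, their total excess;
\item $K$, the number of strips with $\lambda_3\ge2$ minus the number with $\lambda_3'\ge2$;
\item $f\in\{0,1,2\}$, the number of shapes among $y=(3,3,2)$ and $z=(3,3,3)$ that are the corner of an odd number of strips;
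\item $\rho$, the maximum of $\lambda_1-2$ over the column-thin strips, or $0$ if there is none.
\end{itemize}
\end{definition}

Our first result extends the formula $\aw(g)=\Delta(g)$ by one order of magnitude.

\begin{theorem}[Second term]\label{thm:second}
Let $g$ be any sum of $n$ strips, and define $\varepsilon$ by
\[g\equiv\Delta\cdot(\up\st)+n\cdot\st+D\cdot\up^2+\varepsilon.\]
Then, for every integer $N\ge1$,
\[-(\rho(g)+1)\cdot\up^2<N\cdot\varepsilon<(\rho(-g)+1)\cdot\up^2.\]
In particular, if no strip is thin, then all multiples of $\varepsilon$ lie strictly between $-\up^2$ and $\up^2$.
\end{theorem}

For exact outcomes, we attach a small game to each row and column beyond the third.

\begin{definition}[Tokens]
Let $\lambda$ be a non-hook. For each row $i\ge4$ put $t_i=\min(\lambda_i,i-1)$, and for $1\le t\le t_i$ let
\[T(i,t)=\{T(i,1),\dots,T(i,t-1)\mid T(i,t-1),\ \tau_{i-1}^R\},\qquad \tau_i=T(i,t_i).\]
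Here $\tau_{i-1}^R$ ranges over all Right options of $\tau_{i-1}$ in this literal form. It is omitted if $i=4$, and $T(i,0)$ is always omitted. The game $\tau_i$ is the \emph{token} of row $i$. The token of column $j\ge4$ is the token of row $j$ of $\lambda'$. Hooks have no tokens.
\end{definition}

\begin{table}[ht]
\caption{Some tokens of rows $4$ and $5$.}
\begin{center}
\begin{tabular}{|c|ccc|cccccc|}
\hline
$t_4$ or $(t_4,t_5)$&1&2&3&(1,1)&(2,1)&(2,2)&(3,1)&(3,2)&(3,3)\\
\hline
Token&$0$&$\st$&$\up$&$0$&$-1$&$-1+\st$&$0$&$\dn\st$&$\up^2$\\
\hline
\end{tabular}
\end{center}
\end{table}

If a strip contains the diagonal cell $(h,h)$, with $h\ge4$, then row $h$ and column $h$ have the same token $c_h$, and it depends only on $h$.

\begin{definition}[Leads]
Fix a sum of strips. For a game value $\alpha$, let $\sigma(\alpha)$ be the number of rows with token $\alpha$ minus the number of columns with token $\alpha$. Call $\alpha$ \emph{black} if $\sigma(\alpha)>0$, and \emph{white} if $\sigma(\alpha)<0$. Call $c_h$ a \emph{flag} if an odd number of strips contain $(h,h)$.

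A \emph{Left lead} is a black value or a flag, $\alpha$, such that no white value is $\ge\alpha$. A \emph{Right lead} is a white value or a flag, $\alpha$, such that no black value is $\ge\alpha$.
\end{definition}

\begin{theorem}[Outcomes]\label{thm:main}
Let $g$ be a balanced sum with no thin strip.
\begin{enumerate}
\item[(i)] The outcome is {\rm L} if $D>0$, {\rm R} if $D<0$, and {\rm N} if $D=0$ and $k$ is odd.
\item[(ii)] Let $D=0$, $k$ be even and $(K,f)\ne(0,0)$. The outcome is {\rm L} if $K\ge f$, {\rm R} if $K\le-f$, and {\rm N} otherwise.
\item[(iii)] Let $D=K=f=0$ and $k$ be even. Then a player wins playing first if and only if that player has a lead.
\end{enumerate}
\end{theorem}

When there are no flags, (iii) compares the row tokens with the column tokens in the multiset order of Dershowitz and Manna \cite{DM}. Unbalanced sums reduce to balanced ones, which gives the following.

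\begin{corollary}\label{cor:poly}
For sums without thin strips, outcomes, order and equality of values can be decided in time polynomial in the number of stones. Such a sum is a {\rm P}-position if and only if $n$ and $k$ are even, $\Delta=D=K=f=0$, $\sigma$ vanishes, and there is no flag.
\end{corollary}

\begin{example}
The four sums $(4,4,4,t)+(3,3,3)$, $1\le t\le4$, have atomic weight $0$ and fall under (iii). The only column token is $\up$. For $t=1,2,3$ the row token is $0,\st,\up$, so the outcomes are R, N, P, respectively. For $t=4$ the tokens cancel but $c_4$ is a flag, so the outcome is N.
\end{example}

\begin{example}
A self-conjugate strip with exactly $d\ge3$ diagonal cells has the same value as $\bl^d\wh^d$, since their difference passes the test in Corollary~\ref{cor:poly}.
\end{example}

\section{Unit-bypasses, and the second term}\label{sec:second}
In this section, a sum may also contain copies of $v$ and $-v$, where
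\[v=\{0,\up\st\mid0\}\equiv\up+\up^2+\st\]
is a standard uptimal \cite{S}. We represent its option $\up\st$ by the hooks $(2)+(1)$. A copy of $\pm v$ contributes $\pm1$ to both $\Delta$ and $D$, and nothing to $n$ or $k$. Thus the hooks always have total excess $\Delta-D$.

Left has three kinds of moves, and Right's are symmetric.
\begin{itemize}
\item A \emph{pop} deletes the last row of a strip with at least two rows (the unit-bypass of \cite{LN}), or deletes a copy of $-v$. It raises $\Delta$ by one and preserves $n$.
\item A \emph{quiet} move shortens a row other than the first to a positive length, or replaces $v$ by $(2)+(1)$. It preserves $\Delta$ and the parity of $n$.
\item Every other move lowers $\Delta$ or deletes a strip $(1)$.
\end{itemize}
A pop never makes a strip row-thin or column-thin. All inductions on positions are on the maximum length of play, or on the number of cells when there are only strips.

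The first lemma is essentially in \cite{LN}. We include a proof because of the new components.

\begin{lemma}\label{lem:first}
If $\Delta\ge1$, or $\Delta=0$ and $n$ is odd, then $g\rhd0$. If $\Delta\ge2$, or $\Delta=1$ and $n$ is odd, then $g>0$.
\end{lemma}
\begin{proof}
Under the second hypothesis, every Right option satisfies the first. Under the first, a Left pop leads to the second. If Left has no pop, then $g$ consists of single rows and copies of $v$, and \eqref{eq:hook} gives $g\ge\Delta\cdot(\up\st)+n\cdot\st\rhd0$.
\end{proof}

Hence, in a balanced sum, any first move other than a pop or a quiet move loses, and a pop must be answered by a pop. We use this without further mention.

A pop is \emph{inner} if it deletes a copy of $\pm v$, or if the strip is still a non-hook afterwards. An inner pop preserves $k$. It raises $D$ by one if played by Left, and lowers $D$ by one if played by Right. Any other Right pop is played in a hook, and preserves $D$ and $k$, or it turns a two-column non-hook into a hook. Such a strip has excess at most $0$, so $D$ does not decrease.

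Call a sum \emph{flat} if Left has no inner pop. This means that there is no $-v$ and that all non-hooks have two rows, so $D\ge0$.

\begin{lemma}\label{lem:D1}
Let $g$ be balanced. If $D\ge1$, or $D=0$ and $k$ is odd, then $g\rhd0$.
\end{lemma}
\begin{proof}
It suffices for Left to pop to a sum in which
\begin{equation}\label{eq:ahead}
D\ge2,\quad\text{or}\quad D=1\text{ and $k$ is odd},
\end{equation}
because every Right pop then restores the hypothesis. Any inner pop achieves this, so let $g$ be flat. If $g$ already satisfies \eqref{eq:ahead}, then the hooks have negative excess, and Left pops one of them.

Suppose that $D=1$ and $k$ is even. If $k=0$, then $g\equiv v+\dn\st\equiv\up^2>0$. If $k\ge2$, then some strip is $(2,2)$, and popping it achieves \eqref{eq:ahead}.

Finally, if $D=0$ and $k$ is odd, then there is no $v$ and every non-hook is $(2,2)$. Left moves one of these to $(2,1)$. The others cancel in pairs, and the hooks sum to $0$ by \eqref{eq:hook}.
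\end{proof}

\begin{lemma}\label{lem:D2}
Let $n$ be even.
\begin{enumerate}
\item[(i)] If $\Delta=0$, and either $D>\rho$ or $g$ is flat with $k$ even, then $g\ge0$.
\item[(ii)] If $\Delta=-1$, and either $D\ge\rho$ or $g$ is flat, then $g\rhd0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove both parts together. In (ii), an inner pop leads to (i). If there is none, then $D\ge0$ and the hooks have negative excess. Left pops a hook if $k$ is even, and a non-hook if $k$ is odd. Again this leads to (i).

In (i), every Right pop leads to (ii). We claim that Lemma~\ref{lem:D1} applies after every quiet Right move. Such a move can lower $D$ only by turning a strip into a hook. That strip has $\lambda'_3\le1$, so its excess is at most $\lambda_1-2\le\rho$. This proves the claim if $D>\rho$.

If $g$ is flat with $k$ even, then the option is flat, so it has $D\ge0$. The claim could fail only if no strip became a hook and $D=0$ throughout. But then all non-hooks are $(2,2)$, and every quiet move does create a hook.
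\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
We have $\up^2\equiv v+\dn\st$, and each of $\up\st$ and $\dn\st$ is a sum of two hooks. So, for any integer $m$, the game $g-\Delta\cdot(\up\st)-n\cdot\st-m\cdot\up^2$ is represented by a balanced sum with the same $\rho$, and with $D-m$ in place of $D$. For $m=D-\rho-1$ it is positive, by Lemmas~\ref{lem:D1} and~\ref{lem:D2}. This is the lower bound for $N=1$. Applying it to $N\cdot g$ and to $-N\cdot g$ gives the theorem, since $\rho(N\cdot g)=\rho(g)$.
\end{proof}

The constant $\rho+1$ cannot be replaced by $\rho$. If $g=(m+2,2)$, then $D=\rho=m$ and $\varepsilon+\rho\cdot\up^2\equiv(m+2,2)-(m+2,1)$, from which both players can move to $0$.

\section{Play in the corners}\label{sec:corners}
From now on, sums consist of strips only. A \emph{core} sum is a balanced sum with no hooks. If Left plays an inner pop in a core sum, then Right must answer with an inner pop, by Lemma~\ref{lem:D1}, and the result is again a core sum.

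Thin strips may arise during play, so we need a few facts about them.

\begin{lemma}\label{lem:thin}
\begin{enumerate}
\item[(i)] A core sum with a row-thin strip and no column-thin strip is $\rhd0$.
\item[(ii)] $(3,3,1)+(2,2)\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:small}
s+(2,2)\rhd0\qquad\text{for }s=(3,3,1)\text{ and }s=(3,2,1).
\end{equation}
Left pops to $s+(2)$. If Right pops to $s+(1)$, then Lemma~\ref{lem:D1} applies. If he pops to $(2,2,1)+(2)$, then Left moves to $(2,1,1)+(2)\equiv0$.

(i) Fix a row-thin strip $s$. By inner pops, Left reduces $s$ to three rows and all other strips to two rows. As $\Delta=0$, exactly one strip now has three columns, and the others have two. If that strip is $s$, then the sum is equivalent to $(3,3,1)+(2,2)$, and \eqref{eq:small} applies. Otherwise $s=(2,2,1)$. Left moves it to $(2,1,1)$, leaving $D=1$ and $\rho=0$, and wins by Lemma~\ref{lem:D2}(i).

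(ii) Right's quiet moves lose by \eqref{eq:small} and Lemma~\ref{lem:D1}. His pop in $(2,2)$ loses by Lemma~\ref{lem:D2}(ii). If he pops to $(2,2,1)+(2,2)$, then Left pops to $(2,2)+(2,2)\equiv0$.
\end{proof}

We record two observations. First, the non-thin non-hooks that fit in a $3\times3$ box are $(2,2)$, $(3,3)$, $(2,2,2)$, $y$ and $z$. In a core sum of these with $K=0$, cancelling conjugate pairs leaves
\begin{equation}\label{eq:box}
0\ \text{ if }f=0,\qquad y+(2,2)\text{ or }z+(2,2)\ \text{ if }f=1,\qquad y+z\ \text{ if }f=2.
\end{equation}
Second, call a column \emph{spare} if it lies beyond the third, or is a third column of length $1$. In a sum of non-hooks with at most three rows each, none of them row-thin,
\begin{equation}\label{eq:spare}
\text{the number of spare columns is }K+\Delta.
\end{equation}

Let $e$ be the number of column-thin strips with $\lambda_3\ge2$, and put $\Phi=K+f-e$.

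\begin{proposition}\label{prop:corner}
Let $g$ be a sum of an even number of non-hooks.
\begin{enumerate}
\item[(i)] If $\Delta=0$ and $\Phi\ge1$, then $g\rhd0$.
\item[(ii)] Suppose that $\Delta=0$, $K\ge f$, and every thin strip is $(2,2,1)$. Then Right loses if he starts with a non-inner pop, or with a quiet move that changes a corner.
\item[(iii)] If $\Delta=0$, no strip is thin and $K\ge\max(1,f)$, then $g\ge0$.
\item[(iv)] If $\Delta=-1$, no strip is thin and $K\ge\max(1,f)$, then $g\rhd0$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use simultaneous induction, and treat (i) last.

\medskip\noindent(ii) A non-inner pop leaves $D\ge0=\rho$, and Lemma~\ref{lem:D2}(ii) applies. There are four kinds of quiet moves that change a corner.
\begin{itemize}
\item Column $2$ is cut to length $1$. The strip had two columns, so now $D\ge0$ and $k$ is odd. Lemma~\ref{lem:D1} applies.
\item Column $2$ is cut to length $2$. The strip becomes row-thin, and Lemma~\ref{lem:thin}(i) applies.
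\item Column $3$ is cut to length $2$. A corner $z$ becomes $y$. Either $K\ge1$, or $f$ goes from $0$ to $2$, so (i) applies.
\item Column $3$ is cut to length $1$, which raises $K$ by one. If the strip has two rows, then $e=0$ and $\Phi\ge1$. Otherwise its corner was $y$ or $z$, so $e=1$ and $f$ changes by one. Then $\Phi$ is the old $K$ plus the new $f$, which is at least $1$. So (i) applies.
\end{itemize}

\noindent(iii) By (ii), we need only consider quiet moves that preserve all corners, and inner pops. The former keep $\Phi\ge1$. An inner pop either preserves $K$ and $f$, or raises $K$ by one and changes $f$ by at most one. So it leads to (iv).

\medskip\noindent(iv) If some strip has four or more rows, then Left pops it and (iii) applies. Suppose not. If $f\ge1$, she pops a strip whose corner is one of the shapes counted by $f$. If $f=0$, she pops a strip $(2,2,2)$, which exists since $K\ge1$. The result has $K\ge f$. If it has $K\ge1$, then (iii) applies. Otherwise it is $\equiv0$ by \eqref{eq:spare} and \eqref{eq:box}.

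\medskip\noindent(i) An inner Right pop never lowers $\Phi$. Left preserves $\Phi$ if she deletes a row beyond the third, or the third row of a thin strip. So we may assume that all strips have at most three rows, and that thin strips have two. Then $e=0$, and there are $K$ spare columns.

If $K=0$, then $f\ge1$ and \eqref{eq:box} applies. In the reduced sum, Left moves to $y+y\equiv0$ or to $(3,3,1)+(2,2)\ge0$.

If $K\ge1$, then some strip is $(2,2,2)$. If $\Phi\ge2$, Left pops it and wins by induction. There remains the case $K=1$, $f=0$. Let $s$ be the strip with the spare column, and let $s^-$ be $s$ without this column. Left moves $(2,2,2)$ to $(2,2,1)$. If this $(2,2,1)$ were $(2,2)$, and $s$ were $s^-$, then all strips would cancel in pairs, by \eqref{eq:box}. So, after cancelling the other pairs, her option is
\[p=(2,2,1)+(2,2)+s+(s^-)'.\]
If the spare column is a third column, then $s=(3,2)$ and $p\equiv0$.

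Otherwise $p$ has $K=f=0$ and no other thin strip, and we show that $p\ge0$. By (ii) and Lemma~\ref{lem:thin}(i), Right must start with an inner pop. Left answers by popping $(2,2,1)$. If Right deleted the spare column, then the result is $\equiv0$. If he deleted the third column of $(s^-)'$, then the result has $K=1\ge f$, and (iii) applies.
\end{proof}

\section{Token theory}\label{sec:tokens}
The key property of tokens is that they decrease along a strip. A pop therefore removes a least row token, or a least column token, of its strip.

\begin{lemma}\label{lem:mono}
In a non-hook, let $4\le i<j$ be rows and $1\le t\le t_j$. Then $T(j,t)\le\tau_i$, and the inequality is strict if $t_i\ge2$. In particular, $c_4>c_5>\cdots$.
\end{lemma}
\begin{proof}
By transitivity, we may assume that $j=i+1$. Put $G=T(i+1,t)$. If $t_i=1$, then $t=1$, and $G$ and $\tau_i$ have the same options.

Let $t_i\ge2$, and induct on $t$. The Left options of $G$ are less than $\tau_i$. Each Right option of $\tau_i$ is a Right option of $G$, so it is not $\le G$. Hence $G\le\tau_i$.

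It remains to see that $G\not\ge\tau_i$. If $t\ge2$, then $G$ has the Right option $T(i+1,t-1)\le\tau_i$. If $t=1$, then $\tau_i$ has the Left option $T(i,1)\ge G$. Indeed, neither of these two games has a Left option, and every Right option of $T(i,1)$ is a Right option of $G$.
\end{proof}

Call row $i\ge4$ \emph{long} if it contains $(i,i)$, and \emph{short} otherwise. The same terms apply to columns. Long rows and long columns come in pairs with equal tokens, so every black value is the token of a short row. Note also that every flag is a row token.

\begin{lemma}\label{lem:pop}
Suppose that Left deletes the last row $i\ge4$ of a non-hook, and that its token is $\alpha$. Then $\sigma(\alpha)$ drops by one. If the row is short, there is no other change to $\sigma$ or to the flags. If it is long, then $\alpha=c_i$ changes its flag status, and any other change concerns $\sigma$ at values less than $\alpha$. The symmetric statement holds for Right.
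\end{lemma}
\begin{proof}
A column $j\le i$ that loses a cell still has length $i-1\ge j-1$. So the tokens of the columns $j\le i$ are unchanged. Later columns are affected only if the row is long. By Lemma~\ref{lem:mono}, their tokens are then less than the token $c_i$ of column $i$, both before and after the move.
\end{proof}

\section{The outcome theorem}\label{sec:main}
Call a core sum \emph{level} if it has no thin strip and $K=f=0$. In a level sum, Right loses if his first move changes a corner, by Proposition~\ref{prop:corner}(ii) and (iv). If Left deletes a row beyond the third, then Right must delete a column beyond the third, since deleting a third column gives $\Phi\ge1$.

So we need only consider moves that preserve all corners. Under such moves, third rows and third columns remain equal in number, and therefore
\[\sum_\alpha\sigma(\alpha)=-\Delta.\]
We say that $\alpha$ \emph{covers} $\beta$ if $\alpha$ is black and $\alpha\ge\beta$. Right has no lead exactly when every white value and every flag is covered.

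\begin{proposition}\label{prop:lead}
Let $g$ be a level sum.
\begin{enumerate}
\item[(A)] If Left has a lead, then $g\rhd0$.
\item[(B)] If Right has no lead, then $g\ge0$.
\end{enumerate}
\end{proposition}
\begin{proof}
We prove the two parts by simultaneous induction.

\medskip\noindent\emph{Part (A).} If Left has a lead $\alpha$, then she still has a lead after Right deletes a column with token $\beta$. By Lemma~\ref{lem:pop}, $\beta$ is such a lead if $\beta\ge\alpha$, and otherwise $\alpha$ is. Hence Left wins if she can delete a row beyond the third and keep a lead.

Let $\alpha$ be a maximal Left lead. If some row token is $\not\ge\alpha$, then so is the last row token of that strip. Left deletes this last row, and $\alpha$ remains a lead. So assume that all row tokens are $\ge\alpha$. Every black value and every flag is then a lead, and so equals $\alpha$ by maximality.

\smallskip\noindent\emph{Case 1, $\sigma(\alpha)=0$.} There is no black value, so $\sigma$ vanishes, and $\alpha=c_h$ is the only flag. All row and column tokens are $\ge c_h$. By Lemma~\ref{lem:mono}, a strip containing $(h,h)$ is the $h\times h$ square. Left removes the cell $(h,h)$ from one such strip. This clears the flag and changes no token, so she wins by (B).

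\smallskip\noindent\emph{Case 2, $\sigma(\alpha)\ge1$.} Some short row has token $\alpha$. The last row of that strip, say row $i$, is also short and has token $\alpha$. If $\sigma(\alpha)\ge2$, or if $\alpha$ is a flag, then Left deletes row $i$ and keeps her lead.

Otherwise there is no flag, and there is exactly one white value $\beta$, with $\sigma(\beta)=-1$ and $\beta\not\ge\alpha$. As $\beta$ is not a row token, it is the token of exactly one column, and this column is short. Every other column token is also a row token, and so is $\ge\alpha$. By Lemma~\ref{lem:mono}, the column with token $\beta$ is the last in its strip.

Take $\alpha$ and $\beta$ in the literal forms given by this row and this column. Since $\alpha\not\le\beta$, some $\alpha^L\ge\beta$ or some $\beta^R\le\alpha$. In the first case, Left shortens row $i$ so that its token becomes $\alpha^L$. In the second case, $\beta^R$ is not a Right option of the preceding column token, because that token is $\ge\alpha$. So the column has length at least $2$, and $\beta^R$ is its token after its bottom cell is removed. This cell ends its row, and Left removes it.

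Either move is quiet, and changes no other token, no flag and no corner. Right has no lead afterwards, so Left wins by (B).

\medskip\noindent\emph{Part (B), quiet moves.} Suppose that Right cuts column $j\ge2$ to length $t\ge1$, preserving the corner. We claim that there is a value $\gamma$ with two properties:
\begin{itemize}
\item $\sigma$ does not decrease at any value $\ge\gamma$;
\item $\sigma(\gamma)$ increases, or $\gamma$ changes its flag status.
\end{itemize}

First let $t\ge j$. The column tokens are unchanged. The first affected row is $i=t+1\ge4$, and its token goes from $T(i,j)$ to its Right option $\gamma=T(i,j-1)$. Every row token that disappears is $\le T(i,j)$, and so is $\not\ge\gamma$. This gives the claim.

Now let $t<j$. Then $j\ge4$, and we let $\gamma$ be the old token of column $j$. Row tokens can change only if this column was long. Those that disappear then belong to rows beyond $j$, and are less than $c_j=\gamma$. If $t=j-1$, the column tokens are unchanged and $\gamma$ changes its flag status. If $t<j-1$, the new token of column $j$ is a Left option of $\gamma$. Neither it nor any later new column token is $\ge\gamma$, so $\sigma(\gamma)$ increases. This proves the claim.

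Suppose that some black value was $\ge\gamma$ before the move, and take a maximal one. No white value was above it, since white values were covered. By the claim, it is a Left lead after the move. If no black value was $\ge\gamma$, then no white value or flag was $\ge\gamma$ either, and $\gamma$ is a Left lead after the move. In both cases Left wins by (A).

\medskip\noindent\emph{Part (B), pops.} We use the following observation.
\begin{quote}
Suppose that Right has no lead, that a move changes $\sigma$ and the flags only at values $\le\beta$, and that $\beta$ is covered afterwards. Then Right still has no lead.
\end{quote}
Indeed, values $\le\beta$ are covered, and any other value keeps its old covers.

Let Right delete a column with token $\beta$. If $\beta$ was white, then it keeps its cover, and otherwise it becomes black. So Right has no lead in the new position, in which $\sum\sigma=1$. By induction, it suffices to find a row beyond the third that Left can delete without giving Right a lead.

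If some row token is strictly less than a black value, then so is the last row token of that strip. Left deletes this last row, and the observation applies.

So assume that no row token is strictly less than a black value. Then each black value is the token of a short last row. Each flag is a covered row token, and so is itself black. As the $c_h$ form a strict chain, there is at most one flag.

\smallskip\noindent\emph{Case 1, there is a flag $c_h$ with no white value below it.} No row token is less than $c_h$. A column token less than $c_h$ would therefore be white, so there is none. Hence a strip containing $(h,h)$ is the $h\times h$ square, and Left pops it. This clears the flag, lowers $\sigma(c_h)$ by one, and changes nothing else. Every white value keeps its cover.

\smallskip\noindent\emph{Case 2, otherwise.} Choose one cover for each white value, using the flag whenever possible. If there is a flag, it is thus chosen. Since $\sum\sigma=1$, some black value $\alpha$ is not chosen or has $\sigma(\alpha)\ge2$. Left deletes a short last row with token $\alpha$. All chosen values remain black and no new white value or flag appears, so Right has no lead.
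\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $\rho(g)=\rho(-g)=0$, part (i) follows from Lemmas~\ref{lem:D1} and~\ref{lem:D2}(i), applied to $g$ and $-g$.

In the other two parts, the hooks are even in number and have total excess $0$. By \eqref{eq:hook} we may delete them, which leaves a core sum. In (ii), if $K\ge f$, then $K\ge\max(1,f)$, and $g>0$ by Proposition~\ref{prop:corner}(i) and (iii). The case $K\le-f$ is symmetric. If $|K|<f$, then both $g$ and $-g$ have $\Phi\ge1$. Part (iii) is Proposition~\ref{prop:lead}, applied to $g$ and $-g$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
By Lemma~\ref{lem:first}, an unbalanced sum is never a P-position, and its outcome is known unless $\Delta=\pm1$ and $n$ is even. Say that $\Delta=-1$. Then Right wins playing first, and Left wins playing first exactly if one of her pops leads to a sum $\ge0$. These at most $n$ sums are balanced and have no thin strip, so Theorem~\ref{thm:main} applies to them. The description of the P-positions is read off from the same theorem.

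With $L$ stones in total, there are $O(L^2)$ games $T(i,t)$. They form a family closed under options, and each has $O(L)$ options. So the recursive definition of $\le$ compares all pairs in polynomial time. Finally, to compare two sums without thin strips, compute the outcome of their difference, which has no thin strip.
\end{proof}

\section{Mis\`ere outcomes}\label{sec:misere}
Larsson and Nowakowski showed that Left wins in mis\`ere play if $\Delta\ge2$. We extend this to an identity for all positions. The same identity was found for \textsc{hackenbush sprigs} by McKay, Milley and Nowakowski \cite{MMN}. For further `evil twin' results of this kind, see \cite{Lo,RZ}.

\begin{theorem}
For every sum of strips $g$, the mis\`ere outcome of $g$ is the normal play outcome of $g+\st$. In particular, it can be computed in polynomial time if no strip is thin.
\end{theorem}
\begin{proof}
If $g$ is empty, both outcomes are N. Otherwise, by induction, Left wins $g$ playing first in mis\`ere play if and only if some $g^L+\st\ge0$. Her only further option in $g+\st$ is $g$. So, by symmetry, it suffices to show that $g\ge0$ implies that some $g^L+\st\ge0$.

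By Lemma~\ref{lem:first}, $g$ is balanced or has $\Delta\ge1$. If Left has a pop $g^L$, then $g^L+(1)>0$ by the same lemma. Otherwise all strips are single rows. If one of them is $(1)$, she deletes it, and $g^L+\st\equiv g$. If not, she shortens one of them to $(1)$. Then $g^L+\st$ is equivalent to the sum of the other rows, each of which is positive.
\end{proof}

\section{Concluding reflections}
We have not solved sums that contain thin strips. For a balanced sum, Theorem~\ref{thm:second} gives the outcome if $D>\rho(g)$ or $D<-\rho(-g)$, and Lemma~\ref{lem:D1} gives partial information in between. The difficulty is that one quiet move can turn a long thin strip into a hook, and so change $D$ by a large amount in favor of the mover.

\begin{problem}
Can the outcome of an arbitrary sum of \bip\ strips be computed in polynomial time?
\end{problem}

Theorem~\ref{thm:main} expresses the order on level sums through the order on tokens, which we compute recursively.

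\begin{problem}
Find a direct rule that compares two tokens in terms of their sequences $(t_4,t_5,\dots)$.
\end{problem}

\begin{thebibliography}{9}
\bibitem{WW} E. R. Berlekamp, J. H. Conway and R. K. Guy, \emph{Winning Ways for Your Mathematical Plays}, Academic Press, 1982.
\bibitem{DM} N. Dershowitz and Z. Manna, Proving termination with multiset orderings, \emph{Comm. ACM} 22 (1979), 465--476.
\bibitem{RIT} E. Gottlieb, D. Khatana, M. Krnc, P. Mur\v si\v c and I. Qureshi, Row Impartial Terminus, arXiv:2509.03390.
\bibitem{H} K. Hashimoto, Partizan Serial Nim, arXiv:2608.19876.
\bibitem{LN} U. Larsson and R. J. Nowakowski, Atomic weights and the combinatorial game of \bip, arXiv:2007.03949.
\bibitem{Lo} I. Y. Lo, Mis\`ere Hackenbush Flowers, arXiv:1212.5937.
\bibitem{MMN} N. A. McKay, R. Milley and R. J. Nowakowski, Mis\`ere-play Hackenbush Sprigs, arXiv:1202.5654.
\bibitem{RZ} S. Rubinstein-Salzedo and S. Zhou, Evil twins in sums of wildflowers, arXiv:2603.12225.
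\bibitem{S} A. N. Siegel, \emph{Combinatorial Game Theory}, Graduate Studies in Mathematics 146, American Mathematical Society, 2013.
\end{thebibliography}
\end{document}
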